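# HOW ACCURATE MUST THE LINE SEARCH BE FOR A HYBRID POLAK–RIBIÈRE–POLYAK METHOD NOT TO JAM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid conjugate gradient method HCPRP of Babaie-Kafaki and Ghanbari, with parameter $t>\frac14$, has sufficient descent and an automatic restart feature. We determine when it can nevertheless jam, that is, converge to a nonstationary point, under strong Wolfe steps with curvature tolerances $\sigma_k\le\bar\sigma<1$ and Armijo constants at most $\delta<\frac12$. Jamming is impossible on all continuously differentiable functions if and only if $\sum_k 2^{-k}\log(1/\sigma_k)=\infty$. If the series converges and $t\ge1$, some acceptable steps produce jamming on every strictly convex quadratic of two variables, from every point whose gradient is nonzero and not an eigenvector of the Hessian. The bound on $t$ is sharp. For $t<1$, a fixed tolerance depending only on $t$ and the condition number gives linear convergence on strictly convex quadratics of any dimension.

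**Mathematics Subject Classification.** 90C30, 49M37, 65K05.

**Keywords.** Unconstrained optimization, conjugate gradient method, line search, jamming, Brjuno condition.

## 1. Introduction

Conjugate gradient (CG) methods minimize a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ by iterations

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0,\qquad d_0=-g_0,$$

where $g_k=\nabla f(x_k)$. With $y_k=g_{k+1}-g_k$, the method of Polak, Ribière [10] and Polyak [11] (PRP) takes

$$d_{k+1}=-g_{k+1}+\beta_k^{PRP}d_k,\qquad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}.$$

A short step makes $\beta_k^{PRP}$ small, so the method tends to restart itself. Powell [12] showed, for exact line searches and under standard assumptions, that $x_{k+1}-x_k\to0$ implies $\liminf\|g_k\|=0$. Gilbert and Nocedal [6] made this feature the basis of a convergence theory for inexact searches. Convergent implementations of PRP with increasingly accurate searches go back to Klessig and Polak [8].

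The classical failures of PRP with exact searches occur on nonconvex functions, and their iterates do not converge. This is so in Powell's cycling example [13], and also in the recent example of Diao [4] for arbitrary Wolfe constants. Convergence to a nonstationary point under strong Wolfe steps was exhibited by Dai and Yuan [3] for the conjugate descent method (see also [7]). Their example, in which the directions grow exponentially, is the closest precedent for ours. However, that method has no automatic restart.

Babaie-Kafaki and Ghanbari [1] combined a PRP version of the self-adjusting parameter of Dong *et al.* [5] with the three-term direction of Zhang *et al.* [14] (ZZL). Write $z^+=\max\{z,0\}$, fix $t>\frac14$, and put

$$\xi_k=\beta_k^{PRP}\frac{g_{k+1}^Td_k}{\|g_{k+1}\|^2},\qquad \beta_k=\beta_k^{PRP}(1-t\xi_k^+).\tag{1.1}$$

Their HCPRP method is then given by

$$d_{k+1}=\begin{cases}-g_{k+1}+\beta_kd_k,& g_{k+1}^Ty_k\ge0,\\[1mm] -g_{k+1}+\beta_k^{PRP}d_k-\dfrac{g_{k+1}^Td_k}{\|g_k\|^2}\,y_k,& g_{k+1}^Ty_k<0.\end{cases}\tag{1.2}$$

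It has sufficient descent for any line search and agrees with PRP after an exact step. In [1], the automatic restart is said to prevent jamming in practice, and $t=1$ is selected for the experiments. Convergence under the Wolfe conditions is stated there with the extra hypothesis $\inf_k\alpha_k>0$.

Here, we ask how accurate the line search must be for this protection to be guaranteed. For curvature tolerances $\sigma_k$, the answer is that the series

$$S=\sum_{k\ge0}2^{-k}\log\frac1{\sigma_k}\tag{1.3}$$

must diverge. A series of this form is familiar from Brjuno's work on small divisors [2]. Thus $\sigma_k=\exp(-2^k/(k+1))$ excludes jamming, while $\sigma_k=\exp(-2^k/(k+1)^2)$ does not, and neither does any constant or geometric sequence. The failures occur on strictly convex quadratics of two variables, which exact searches solve in two steps. We know of no earlier criterion of this kind for a CG method.

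Section 2 contains the convergence results. Section 3 shows that they are sharp, both in the tolerances and in $t$. Section 4 concludes.

## 2. Convergence of the HCPRP method

Fix $\delta\in(0,\frac12)$, $\bar\sigma\in(0,1)$, and sequences with $0<\sigma_k\le\bar\sigma$ and $\delta\sigma_k\le\delta_k\le\delta$.

**Line search 2.1.** Accept any $\alpha_k>0$ such that

$$f(x_{k+1})-f(x_k)\le\delta_k\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma_k|g_k^Td_k|.\tag{2.1}$$

Constant sequences give the usual strong Wolfe conditions. If $\delta_k<\sigma_k$, for instance if $\delta_k=\delta\sigma_k$, acceptable steps exist whenever $f$ is bounded below.

A *run* is a sequence generated by (1.2) and Line search 2.1, stopped if $g_k=0$. A run *jams* if it is infinite and converges to a nonstationary point. Define

$$c_k=-\frac{g_k^Td_k}{\|g_k\|^2},\qquad \theta_k=-\frac{g_{k+1}^Td_k}{g_k^Td_k},\qquad \gamma_k=(1+\theta_k)c_k=\frac{y_k^Td_k}{\|g_k\|^2}.$$

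The second condition in (2.1) reads $|\theta_k|\le\sigma_k$. From (1.1) and (1.2) we get $c_0=1$ and

$$\xi_k=\theta_kc_k\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2},\qquad c_{k+1}=\begin{cases}1-\xi_k+t(\xi_k^+)^2,&g_{k+1}^Ty_k\ge0,\\ 1,&g_{k+1}^Ty_k<0.\end{cases}\tag{2.2}$$

Hence $c_k\ge1-\frac1{4t}$, which is the sufficient descent property proved in [1]. Our analysis rests on another feature of (2.2): $c_{k+1}$ can be of the order of $c_k^2$.

**Lemma 2.2.** *If $S=\infty$, then no infinite run satisfies $\|y_k\|/\|g_k\|\to0$.*

*Proof.* Suppose otherwise. Then $\eta_k=\|y_k\|/\min\{\|g_k\|,\|g_{k+1}\|\}\to0$, and $|\xi_k|\le\eta_k\sigma_kc_k$ by (2.2). Choose $k_0$ such that $2\eta_k+4t\eta_k^2\le1$ for $k\ge k_0$. For these $k$, (2.2) gives

$$c_{k+1}\le2\ \text{ if }\sigma_kc_k\le2,\qquad c_{k+1}\le(\sigma_kc_k)^2\ \text{ if }\sigma_kc_k>2.$$

If the second case held for all $k\ge k_0$, we would have

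$$0<2^{-k-1}\log c_{k+1}\le2^{-k}\log c_k-2^{-k}\log(1/\sigma_k),$$

and summation would give $S<\infty$. So the first case occurs, and it then persists. Thus $c_k\le2$ for large $k$, and $\xi_k\to0$.

In particular, $|1-t\xi_k^+|\le1$ for large $k$. With $r_k=\|d_k\|/\|g_k\|$, both branches of (1.2) then give $r_{k+1}\le1+2\eta_kr_k$. Hence $\{r_k\}$ is bounded, and

$$0<(1-\bar\sigma)\Big(1-\frac1{4t}\Big)\le\gamma_k\le\eta_kr_k\to0,$$

a contradiction. □

**Theorem 2.3.** *Let $S=\infty$. Then no run jams on any continuously differentiable function. If $f$ is convex and bounded below with a Lipschitz continuous gradient, then every infinite run satisfies $\liminf\|g_k\|=0$.*

*Proof.* In a jamming run $g_k$ has a nonzero limit, contrary to Lemma 2.2.

For convex $f$ with an $L$-Lipschitz gradient, we have [9, Theorem 2.1.5]

$$\frac{\|y_k\|^2}{2L}\le f(x_k)-f(x_{k+1})+\alpha_kg_{k+1}^Td_k.$$

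By (2.1) and $\delta_k\ge\delta\sigma_k$, the right side is at most $(1+1/\delta)(f(x_k)-f(x_{k+1}))$. So $y_k\to0$, and by Lemma 2.2 the gradients cannot stay away from zero. □

**Remark 2.4.** The last paragraph of the proof of Lemma 2.2 does not use $S$. Suppose that $1-t\xi_k^+$ in (1.1) is replaced by its positive part, in the spirit of the truncation studied in [6]. Then $c_k\ge1-\frac1{4t}$ still holds, and that paragraph gives the conclusions of Theorem 2.3 without any condition on $S$. The same applies to the ZZL method alone. In the Hestenes–Stiefel parameter of [5], the counterpart of $\xi_k$ is $\xi_k/\gamma_k$, in which the factor $c_k$ cancels. The squaring in (2.2) therefore comes from the passage to the PRP denominator.

From now on, $f$ is a strictly convex quadratic. After a translation, $f(x)=\frac12x^TAx$ with $A$ positive definite. Then $y_k=\alpha_kAd_k$ and

$$\alpha_k=\frac{\gamma_k\|g_k\|^2}{d_k^TAd_k},\qquad \beta_k^{PRP}=\gamma_k\frac{g_{k+1}^TAd_k}{d_k^TAd_k},\qquad f(x_{k+1})-f(x_k)=\frac{1-\theta_k}2\,\alpha_kg_k^Td_k.\tag{2.3}$$

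Thus $\theta_k$ is the relative error of the step length. Runs are preserved by orthogonal changes of variables and by multiplying $f$ by a positive constant. The next theorem shows that for $t<1$, each quadratic admits a fixed safe tolerance.

**Theorem 2.5.** *Let $\frac14<t<1$, let $A$ have condition number at most $\kappa$, and suppose that*

$$\sigma_k\le\frac{(1-t)^2}{2025\,\kappa^5},\qquad\forall k\ge0.$$

*Then there is $\nu<1$, depending only on $t$ and $\kappa$, such that $f(x_{k+1})\le\nu f(x_k)$ throughout every run.*

*Proof.* Scale $A$ so that its spectrum lies in $[1,\kappa]$. Put

$$\varepsilon=\frac{1-t}3<\frac14,\qquad \eta=\frac{\varepsilon}{15\kappa^{5/2}},\qquad R_k=\frac{d_k^TAd_k}{\|d_k\|^2},\qquad W_k=R_k\Big(1-\frac1{c_k}\Big).$$

Then $|\theta_k|\le\eta^2$. Call $k$ *fast* if $\|g_{k+1}\|\le\eta\|g_k\|$. We prove by induction that

$$c_k\le7\kappa,\qquad\text{and}\qquad W_k\le\varepsilon\ \text{ if $k$ is fast}.\tag{2.4}$$

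This is clear whenever $c_k\le1$, in particular for $k=0$. So assume (2.4) for $k$, and let $c_{k+1}>1$. By (2.2), the first branch of (1.2) is used, and either $\xi_k<0$ or $t\xi_k>1$.

If $k$ is not fast, then $\|y_k\|\le2\|g_{k+1}\|/\eta$, so $|\xi_k|\le14\kappa\eta<1$. Hence $\xi_k<0$, $c_{k+1}\le1+14\kappa\eta$, and $W_{k+1}\le14\kappa^2\eta\le\varepsilon$.

For the other case, write $g=g_{k+1}=v+w$, where $v$ is a multiple of $d_k$ and $w^TAd_k=0$. Both $v$ and $w$ have norm at most $\sqrt\kappa\|g\|$. By (2.3),

$$\beta_k^{PRP}d_k=\gamma_kv,\qquad \xi_k=\gamma_k\frac{v^Tg}{\|g\|^2},\qquad|\xi_k|\le\gamma_k\sqrt\kappa.\tag{2.5}$$

Let $k$ be fast. Then $c_k\le1/(1-\varepsilon)$ and $\gamma_k\le2$, so $c_{k+1}\le1+2\sqrt\kappa+4\kappa\le7\kappa$. It remains to bound $W_{k+1}$ when $k+1$ is also fast.

Since $w^TAd_{k+1}=-w^TAw\le0$, we have $w^Tg\ge w^Tg_{k+2}\ge-\sqrt\kappa\,\eta\|g\|^2$. Therefore

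$$t\xi_k\le\frac{(1-3\varepsilon)(1+\eta^2)(1+\sqrt\kappa\,\eta)}{1-\varepsilon}<1.$$

So $\xi_k<0$, and $z=d_{k+1}+g$ equals $\gamma_kv$. It follows that

$$z^TAd_{k+1}=\Big(1-\frac1{\gamma_k}\Big)R_k\|z\|^2,\qquad \alpha_{k+1}z^TAd_{k+1}=z^Tg_{k+2}+(c_{k+1}-1)\|g\|^2.$$

Substituting $\alpha_{k+1}$ from (2.3), we obtain

$$W_{k+1}=(1+\theta_{k+1})\Big(1-\frac1{\gamma_k}\Big)R_k\frac{\|z\|^2}{\|d_{k+1}\|^2}-\frac{R_{k+1}\,z^Tg_{k+2}}{c_{k+1}\|g\|^2}.$$

Here $(1-1/\gamma_k)R_k\le(1-\eta^2)W_k+\kappa\eta^2\le\varepsilon+\kappa\eta^2$. Also, $\|z\|^2\le4\kappa\|g\|^2$ and $\|d_{k+1}\|^2=\|z\|^2+(2c_{k+1}-1)\|g\|^2$, so $\|z\|^2/\|d_{k+1}\|^2\le1-\frac1{5\kappa}$. Consequently,

$$W_{k+1}\le(1+\eta^2)\Big(1-\frac1{5\kappa}\Big)(\varepsilon+\kappa\eta^2)+2\kappa^{3/2}\eta\le\varepsilon-\frac\varepsilon{5\kappa}+3\kappa^{3/2}\eta=\varepsilon.$$

This proves (2.4).

By (2.4) and (2.5), $\gamma_k$ and $\xi_k$ are bounded in terms of $\kappa$. Since $\|y_k\|\|d_k\|\le\kappa\gamma_k\|g_k\|^2$, both branches of (1.2) give $\|d_k\|\le C\|g_k\|$ for all $k$, with $C=C(\kappa)$. Finally, (2.3) and $\|g_k\|^2\ge2f(x_k)$ yield

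$$f(x_k)-f(x_{k+1})=\frac{(1-\theta_k^2)c_k^2\|g_k\|^4}{2d_k^TAd_k}\ge\frac{1-\eta^4}{\kappa C^2}\Big(1-\frac1{4t}\Big)^2f(x_k).\qquad\square$$

## 3. Jamming on quadratic functions

By (2.3), the first condition in (2.1) holds if $|\theta_k|\le1-2\delta$. In the constructions below we replace $\sigma_k$ by $\min\{\sigma_k,1-2\delta\}$, which does not affect the convergence of $S$. It then suffices to check that $|\theta_k|\le\sigma_k$.

Multiplying a pair $(g_k,d_k)$ by a nonzero scalar multiplies all later pairs by that scalar, provided that the errors $\theta_j$ are kept. Moreover, if $g_{k+1}^Ty_k\ge0$ and $\theta_k\le0$, then $\xi_k\le0$, and (2.3) gives

$$\beta_k=\beta_k^{PRP},\qquad d_{k+1}^TAd_k=(\gamma_k-1)g_{k+1}^TAd_k.\tag{3.1}$$

For $A=\operatorname{diag}(1,\lambda)$ with $\lambda>0$, write $g_k=(a_k,b_k)$ and $d_k=(p_k,q_k)$. When $S<\infty$, put

$$\Lambda=\max\{1,\lambda^{1/4}\},\qquad P_K=256\prod_{i\ge K}\sigma_i^{-5\cdot2^{K-i}},\qquad \ell_k=\min\Big\{\frac12,\frac{|p_k|}{\lambda(1+\sigma_k)|a_k|}\Big\}.$$

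The tails of $S$ tend to zero, so $\log P_K=o(2^K)$.

The following lemma produces runs that oscillate in the first coordinate while the second one stalls. The parameter is selected by a standard nested interval argument.

**Lemma 3.1.** *Let $S<\infty$ and $A=\operatorname{diag}(1,\lambda)$. Let $(g_K,d_K)$ depend continuously on a parameter $s$ in a compact interval, on which*

$$a_Kp_K<0,\qquad|p_K|\ge\Lambda P_K|a_K|,\qquad0<|b_K|\le\sigma_K\sigma_{K+1}|a_K|.\tag{3.2}$$

*Suppose that $q_K/b_K\ge0$ at one endpoint and $q_K/b_K\le-\ell_K$ at the other. Then, for some $s$, the iteration can be continued by acceptable steps so that $g_k$ has a nonzero limit and $\sum\alpha_k<\infty$.*

*Proof.* By scaling and reflection, assume that $|a_K|=1$ and $b_K>0$. For $k\ge K$, put

$$\pi_k=\prod_{i=K}^{k-1}\sigma_i,\qquad Q_k=\prod_{j\ge k}\big(256\,\pi_{j+1}^{-5}\big)^{2^{k-j-1}}.$$

Then $Q_K=P_K$, $Q_k\ge256\pi_{k+1}^{-5}$ and $Q_{k+1}=\pi_{k+1}^5Q_k^2/256$. Call $(g_k,d_k)$ *trapped* if

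$$|a_k|=\pi_k,\qquad a_kp_k<0,\qquad|p_k|\ge\Lambda^{2^{k-K}}Q_k,\tag{3.3}$$

$$0<b_k\le\pi_{K+2},\qquad-\ell_kb_k\le q_k\le0.\tag{3.4}$$

*One step from a trapped pair.* Take $\alpha_k=(1+\sigma_k)\pi_k/|p_k|$. Then $\ell_k=\min\{\frac12,\frac1{\lambda\alpha_k}\}$ and

$$a_{k+1}=-\sigma_ka_k,\qquad b_{k+1}=b_k+\lambda\alpha_kq_k\in[0,b_k].$$

Furthermore,

$$b_{k+1}(b_k-b_{k+1})\le\lambda\alpha_k\ell_kb_k^2\le\pi_{K+2}^2\min\{1,\lambda/|p_k|\}\le\pi_{k+1}^2.$$

The last inequality is clear for $k\le K+1$. For $k\ge K+2$ it follows from $|p_k|\ge\lambda Q_k$. Hence

$$g_{k+1}^Ty_k=\pi_{k+1}(\pi_k+\pi_{k+1})-b_{k+1}(b_k-b_{k+1})\ge\pi_{k+1}^2,$$

and the first branch of (1.2) is used. Since $-\frac12\le b_{k+1}q_k\le0$, we also have

$$\tfrac12\pi_{k+1}|p_k|\le g_{k+1}^Td_k\le\pi_{k+1}|p_k|,\qquad-g_k^Td_k\ge\pi_k|p_k|.$$

So $0<\theta_k\le\sigma_k$, and the step is acceptable.

Both $\|g_k\|^2$ and $\|g_{k+1}\|^2$ are at most $2$. Thus $\beta_k^{PRP}\ge\pi_{k+1}^2/2$ and $t\xi_k\ge\pi_{k+1}^3|p_k|/32\ge2$, which give

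$$-\beta_k\ge\frac{\pi_{k+1}^5|p_k|}{128}\ge2.\tag{3.5}$$

Both terms of $p_{k+1}=-a_{k+1}+\beta_kp_k$ have the sign opposite to that of $a_{k+1}$. So $|p_{k+1}|\ge|\beta_kp_k|$, and (3.3) holds for $k+1$.

*Choice of the parameter.* Suppose that continuous functions $\phi\le\psi$ on a compact interval satisfy $\psi\le0$ at one endpoint and $\phi\ge0$ at the other. Starting from the former endpoint, go to the first zero of $\phi$, and then back to the last zero of $\psi$. This gives a subinterval on which $\phi\le0\le\psi$, with $\phi=0$ at one end and $\psi=0$ at the other.

Apply this to $\phi_k=q_k$ and $\psi_k=q_k+\ell_kb_k$. For $k=K$, we get an interval $I_k$ of trapped pairs with $\phi_k=0$ at one end and $\psi_k=0$ at the other. Given such an $I_k$, the next pair is continuous on it, and $\phi_{k+1}\le\psi_{k+1}$. At the two ends we have the following.

- If $\phi_k=0$, then $\psi_{k+1}=(\ell_{k+1}-1)b_k<0$.
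- If $\psi_k=0$ and $\ell_k=\frac12$, then $\phi_{k+1}\ge-b_{k+1}+b_k\ge0$ by (3.5).
- If $\psi_k=0$ and $\ell_k<\frac12$, then $b_{k+1}=0$ and $\phi_{k+1}=\beta_kq_k>0$.

We thus obtain $I_{k+1}\subset I_k$ with the required endpoints, on which $-\ell_{k+1}b_{k+1}\le q_{k+1}\le0$. On $I_{k+1}$, the equality $b_{k+1}=0$ would imply successively $q_{k+1}=0$, $q_k=0$ and $b_k=0$, which is false. So (3.4) holds for $k+1$.

Take $s\in\bigcap_kI_k$. By (3.5), $|p_{k+1}|\ge2|p_k|$, and so $\sum\alpha_k<\infty$. The numbers $b_k$ are positive and nonincreasing, and $b_{k+1}\ge(1-\lambda\alpha_k/2)b_k$. Hence they have a positive limit, while $a_k\to0$. □

On an ill-conditioned quadratic, two steps slightly shorter than the exact ones suffice to reach this situation.

**Theorem 3.2.** *Let $t>\frac14$ and $S<\infty$. Then some run jams on some strictly convex quadratic of two variables.*

*Proof.* For large $M$, take

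$$\lambda=M^{7/2},\qquad g_0=(-1,M^{-5/2}),\qquad\theta_0=-s,\qquad s\in[M^{-1},M^{-1/4}],$$

and put $\omega=\sigma_2\sigma_3$. All asymptotic relations below are for $M\to\infty$, uniformly in $s$.

We have $Ad_0=(1,-M)$ and $\alpha_0=(1-s)(1+M^{-5})/(1+M^{-3/2})$. Hence $a_1\sim-s$, $b_1\sim-M$ and $g_1^TAd_0\sim M^2$. So (3.1) applies for $k=0$, and

$$\beta_0\sim M^2,\qquad p_1\sim M^2,\qquad q_1\sim M.$$

Choose

$$\alpha_1=-\frac{\omega a_1+b_1}{\omega p_1+\lambda q_1}\sim\frac1\lambda,$$

so that $g_2=\rho(-1,\omega)$ for some real $\rho$. By (3.1),

$$y_1^Td_0=-s\alpha_1g_1^TAd_0\sim-sM^{-3/2}.$$

Thus $g_2^Td_0=-s\|g_0\|^2+y_1^Td_0\sim-s$, which shows that $\rho\sim s$. It follows that

$$g_2^Td_1\sim-sM^2,\qquad g_1^Td_1\sim-M^2,\qquad g_2^TAd_1\sim s\omega\lambda M.$$

In particular $\theta_1\sim-s$, so both steps are acceptable for large $M$, and (3.1) applies for $k=1$. We get $\beta_1\sim s\omega/M$ and $p_2\sim s\omega M$. Since $\Lambda=M^{7/8}$, condition (3.2) holds for $K=2$ and large $M$.

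Next,

$$(\gamma_1-1)\|g_1\|^2=-g_2^Tg_1+\beta_0y_1^Td_0\sim s\omega M,$$

so $\gamma_1-1\sim s\omega/M$. By (3.1), $p_1p_2+\lambda q_1q_2=(\gamma_1-1)g_2^TAd_1$. Dividing by $\lambda q_1b_2\sim s\omega\lambda M$ gives

$$\frac{q_2}{b_2}=(1+o(1))\frac{s\omega}M-(1+o(1))M^{-3/2}.$$

At $s=M^{-1/4}$ this is positive. At $s=M^{-1}$ it is asymptotic to $-M^{-3/2}$, whereas $\ell_2=O(M^{-5/2})$. So Lemma 3.1 applies, and $x_k=A^{-1}g_k$ converges to a nonstationary point. □

Theorems 2.3 and 3.2 together answer the question of Section 1.

**Corollary 3.3.** *For every $t>\frac14$, the following are equivalent for the HCPRP method with Line search 2.1.*

1. *$S=\infty$.*
2. *No run jams on any continuously differentiable function.*
3. *On every convex function that is bounded below and has a Lipschitz continuous gradient, every infinite run satisfies $\liminf\|g_k\|=0$.*
4. *No run jams on any strictly convex quadratic of two variables.*

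For $t\ge1$, neither ill-conditioning nor a special starting point is needed. We first show that arbitrarily small errors can steer the iteration toward an eigenvector.

**Lemma 3.4.** *Let $t\ge1$ and $n=2$, and suppose that $g_0\ne0$ is not an eigenvector of $A$. Then there exist $J\in\{2,3\}$, a unit eigenvector $e$, and a sequence of acceptable choices of the first $J$ steps such that the pairs $(g_J,d_J)$, suitably rescaled, tend to $(e,-e)$. In each of these pairs, at least one vector is not a multiple of $e$.*

*Proof.* Use the eigenvectors as coordinate axes, and let a hat denote quantities obtained with exact steps. Then $\hat g_1\ne0$, $\hat g_1^Tg_0=0$, $\hat\beta_0>0$, $\hat d_1^TAd_0=0$ and $\hat g_2=0$. Neither $d_0$ nor $\hat d_1$ lies on an axis.

For small $\theta_0\le0$ and small $\theta_1$, (3.1) gives

$$g_2^Td_0=\theta_0\big(\|g_0\|^2+\alpha_1g_1^TAd_0\big),\qquad g_2^Td_1=\theta_1c_1\|g_1\|^2.$$

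As the errors tend to zero, the coefficients of $\theta_0$ and $\theta_1$ have positive limits, and $(d_0,d_1)$ tends to a basis. So, for any $u$ with $u^Td_0\le0$, taking $\theta_0$ and $\theta_1$ to be suitable fixed multiples of $\varepsilon$ gives $g_2/\varepsilon\to u$ as $\varepsilon\downarrow0$.

Apply this to $u(s)=(1-s)g_0-s\hat g_1$ with $0<s\le1$. Since $y_1\to-\hat g_1$, we have $\beta_1^{PRP}/\varepsilon\to s>0$. Hence

$$\frac{d_2}\varepsilon\to D(s)=-u(s)+s\big(1-t\xi(s)^+\big)\hat d_1,\qquad\text{where }\ \xi(s)=\frac{s\,u(s)^T\hat d_1}{\|u(s)\|^2}.$$

These formulas define a continuous path on $[0,1]$. It avoids the origin, because $u(s)^TD(s)<0$ as in (2.2). We have $D(0)=d_0$, $\xi(1)=1$, and

$$D(1)^Td_0=(1-t)\hat\beta_0\|d_0\|^2\le0.$$

So the path leaves the open quadrant containing $d_0$. Let $s_*>0$ be the first parameter at which it meets an axis, and put $u_*=u(s_*)$ and $D_*=D(s_*)$. Let $s\uparrow s_*$ along a sequence, and let $\varepsilon\downarrow0$ sufficiently fast. We get acceptable steps for which $(g_2,d_2)/\varepsilon\to(u_*,D_*)$ and $d_2$ lies on neither axis.

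If $u_*$ is parallel to $D_*$, then $D_*+u_*$ is a multiple of $\hat d_1$ lying on an axis, so it is zero. The lemma then holds with $J=2$.

Otherwise, take $\theta_2=0$. Then $g_3/\varepsilon$ tends to the projection $v\ne0$ of $u_*$ onto the other axis. Both branches of (1.2) give the PRP direction, and $\beta_2^{PRP}\to v^T(v-u_*)/\|u_*\|^2=0$. Thus $d_3/\varepsilon\to-v$. Being nonzero and orthogonal to $d_2$, the vector $g_3$ lies on neither axis. So the lemma holds with $J=3$. □

**Theorem 3.5.** *Let $t\ge1$, and let $A$ be any positive definite matrix. Suppose that $g_0$ is the sum of two eigenvectors of $A$ with distinct eigenvalues. Then some run from $x_0$ jams if and only if $S<\infty$. For $n=2$, this applies to every $x_0$ whose gradient is nonzero and not an eigenvector.*

*Proof.* By Theorem 2.3, we need only treat $S<\infty$. The iterates stay in the plane of the two eigenvectors, so we may take $n=2$. Apply Lemma 3.4, and normalize so that $e=(1,0)$ and $A=\operatorname{diag}(1,\lambda)$ with $\lambda\ne1$.

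Along the sequence of rescaled pairs, $\zeta=\|(b_J,q_J)\|$ is positive and tends to zero. Passing to a subsequence, assume that $(b_J,q_J)/\zeta\to(\bar b_J,\bar q_J)\ne0$.

*The limiting recurrence.* Prescribe finitely many further errors $\theta_k\in(0,\sigma_k]$, and write $\tau_k=1+\theta_k$. The iteration started from $(e,-e)$, which we mark by bars, stays on the first axis. It satisfies $\bar a_{k+1}=-\theta_k\bar a_k$, $\bar p_k=-\bar c_k\bar a_k$, $\bar\alpha_k=\tau_k/\bar c_k$, $\bar\beta_k^{PRP}=\theta_k\tau_k>0$ and $\bar\xi_k=\tau_k\bar c_k$. Thus $\bar c_J=1$ and

$$\bar c_{k+1}=1-\tau_k\bar c_k+t\tau_k^2\bar c_k^2,\qquad \bar\beta_k=\theta_k\tau_k(1-t\tau_k\bar c_k)=-\theta_k\frac{\bar c_{k+1}-1}{\bar c_k}.\tag{3.6}$$

Since $\bar\beta_k^{PRP}>0$, nearby iterations also use the first branch of (1.2). So, along our sequence, $(a_k,p_k)\to(\bar a_k,\bar p_k)$ and $(b_k,q_k)/\zeta\to(\bar b_k,\bar q_k)$, where the latter limits are defined by

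$$\bar b_{k+1}=\bar b_k+\lambda\tau_k\bar q_k/\bar c_k,\qquad\bar q_{k+1}=-\bar b_{k+1}+\bar\beta_k\bar q_k.\tag{3.7}$$

The convergence is uniform when the prescribed errors range over compact subsets of $(0,\sigma_k]$.

Take $\theta_J=\sigma_J$. Since $t\ge1$, (3.6) gives

$$\bar c_{J+1}\ge1+\sigma_J,\qquad \bar c_{k+1}-1\ge\bar c_k(\bar c_k-1).$$

So $\bar c_k-1$ exceeds $2$ by a fixed index, and is at least squared at each later step. Hence there is $\mu>0$ such that $\log\bar c_k\ge\mu2^k$ for all large $k$, uniformly in the later errors. Both $\log P_K$ and $\log(1/\sigma_{K-1})$ are $o(2^K)$. We can therefore fix $K\ge J+4$ such that, whatever the later errors,

$$\bar c_K\ge2\Lambda P_K,\qquad\bar c_{K-1}\ge8\lambda,\qquad\sigma_{K-1}(\bar c_{K-1}-1)\ge4.\tag{3.8}$$

Also, $\bar\beta_k<0$ for every $k$. So the linear map (3.7) is invertible, and $(\bar b_k,\bar q_k)\ne0$.

*Choice of the errors.* Set $\theta_k=\sigma_k$ for $J\le k\le K-4$, and put $h_k=\bar b_k+\lambda\bar q_k/\bar c_k$. From (3.6) and (3.7),

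$$\bar c_{k+1}h_{k+1}=(\bar c_{k+1}-\lambda)h_k+\lambda(1-\lambda)\theta_k\bar q_k/\bar c_k.$$

The right side is a polynomial in $\theta_k$, of degree two if $h_k\ne0$ and of degree one otherwise. So we can choose $\theta_{K-3}\in(0,\sigma_{K-3}]$ such that $h_{K-2}\ne0$.

As $\theta_{K-2}\downarrow0$, the vector $(\bar b_{K-1},\bar q_{K-1})$ tends to $(h_{K-2},-h_{K-2})$. Fix $\theta_{K-2}\in(0,\sigma_{K-2}]$ so small that

$$-2\le\bar q_{K-1}/\bar b_{K-1}\le-\tfrac12.$$

Finally, let $s=\theta_{K-1}$ vary. By (3.7) and (3.8), $\frac12\le\bar b_K/\bar b_{K-1}\le1$. Thus

$$\frac{\bar q_K}{\bar b_K}=-1+\bar\beta_{K-1}\frac{\bar q_{K-1}}{\bar b_K},\qquad -4\le\frac{\bar q_{K-1}}{\bar b_K}\le-\frac12.$$

At $s=\sigma_{K-1}$, (3.6) and (3.8) give $\bar\beta_{K-1}\le-4$, so $\bar q_K/\bar b_K\ge1$. As $s\downarrow0$, this ratio tends to $-1$. Choose $s_0\in(0,\sigma_{K-1})$ at which it is at most $-\frac34$.

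Now take a sufficiently late member of our sequence. By uniform convergence, the family $(g_K,d_K)$, $s\in[s_0,\sigma_{K-1}]$, is continuous and satisfies (3.2). It has $q_K/b_K>0$ at one endpoint and $q_K/b_K<-\frac12\le-\ell_K$ at the other. Lemma 3.1 completes the proof. □

The eigenvector exception is necessary. If $g_0$ is an eigenvector, the iterates stay on a line through the minimizer, and $\|g_{k+1}\|\le\bar\sigma\|g_k\|$. By Theorem 2.5, the hypothesis $t\ge1$ cannot be weakened for any matrix $A$.

## 4. Conclusions

Under Line search 2.1, the automatic restart of HCPRP excludes jamming on all continuously differentiable functions exactly when the series (1.3) diverges. On a fixed strictly convex quadratic whose Hessian is not a multiple of the identity, some constant tolerance guarantees convergence from all starting points exactly when $t<1$. The jamming runs have summable step lengths. They do not contradict Theorem 2.3 of [1], but they show that its hypothesis $\inf_k\alpha_k>0$ cannot be dropped even for strictly convex quadratics. Truncating $\beta_k$ at zero in the first branch of (1.2) removes jamming for every tolerance sequence.

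The negative results concern the worst acceptable steps in exact arithmetic. They do not say that a particular line search code selects those steps. We also leave open whether Theorem 3.5 extends to every starting gradient with components in three or more eigenspaces.

## References

[1] S. Babaie-Kafaki and R. Ghanbari, A descent hybrid modification of the Polak–Ribière–Polyak conjugate gradient method. *RAIRO-Oper. Res.* **50** (2016) 567–574.

[2] A.D. Brjuno, Analytical form of differential equations. *Trans. Moscow Math. Soc.* **25** (1971) 131–288.

[3] Y.H. Dai and Y. Yuan, Convergence properties of the conjugate descent method. *Adv. Math. (China)* **25** (1996) 552–562.

[4] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. Preprint arXiv:2609.09686 (2026).

[5] X.L. Dong, H.W. Liu and Y.B. He, A self-adjusting conjugate gradient method with sufficient descent condition and conjugacy condition. *J. Optim. Theory Appl.* **165** (2015) 225–241.

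[6] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **2** (1992) 21–42.

[7] W.W. Hager and H. Zhang, A survey of nonlinear conjugate gradient methods. *Pac. J. Optim.* **2** (2006) 35–58.

[8] R. Klessig and E. Polak, Efficient implementations of the Polak–Ribière conjugate gradient algorithm. *SIAM J. Control* **10** (1972) 524–549.

[9] Y. Nesterov, Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004).

[10] E. Polak and G. Ribière, Note sur la convergence de méthodes de directions conjuguées. *Rev. Française Informat. Recherche Opérationnelle* **3** (1969) 35–43.

[11] B.T. Polyak, The conjugate gradient method in extreme problems. *USSR Comp. Math. Math. Phys.* **9** (1969) 94–112.

[12] M.J.D. Powell, Restart procedures for the conjugate gradient method. *Math. Program.* **12** (1977) 241–254.

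[13] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method. In Vol. 1066 of *Lecture Notes in Mathematics*. Springer, Berlin (1984) 122–141.

[14] L. Zhang, W. Zhou and D.H. Li, A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. *IMA J. Numer. Anal.* **26** (2006) 629–640.
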